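# The Limits of Gradient Approximation in Eigen Decomposition Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often ignoring the normalization constraint of an eigen decomposition node gives a descent direction. For a large Wigner input and an isotropic incoming gradient, the probability tends to 1/4 for the leading eigenvector and to an explicit value between 1/4 and 1/2 inside the spectrum. It falls to zero where a planted target first becomes detectable. We then bound what any similar approximation can achieve. If $q$ matrices are shared among $m$ eigenvectors, the best cosine similarity with the true gradient of a typical eigenvector has order $\sqrt{q/m}$.

## 1. Introduction

This paper studies approximate back-propagation through the eigenvectors of a symmetric matrix $X$. The exact backward pass applies a different pseudo-inverse $(X-\lambda I)^\dagger$ for each eigenvalue $\lambda$. Dropping the unit-norm constraint replaces all of them by $X^\dagger$. The purpose differs from that of approximations designed to stabilize the gradient at small eigenvalue gaps (Wang et al., 2019).

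Gould et al. (2022) dropped constraints to speed up optimal transport layers, and Gould et al. (2023) asked when doing so gives descent. They proved descent on average for linear constraints, and descent or ascent on average for normalization constraints when the Hessians are definite. Their theory excludes eigen decomposition, where the Lagrangian Hessian is singular and the objective Hessian is usually indefinite. In experiments they seldom saw descent there. We ask how often it occurs, and how much better any shared matrices could do.

Two known distributions enter the answer. One is the Cauchy law for resolvents on the real axis (Aizenman & Warzel, 2015). The other is the level-curvature law proposed by Zakrzewski & Delande (1993) and derived by von Oppen (1995) and Fyodorov & Sommers (1995). Our contribution is the joint limit in which the two appear independently, the resulting descent probabilities, and the lower bounds.

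## 2. Gradient Approximation

This section states the results, with proofs deferred to the appendix. We start from the classical derivative of an eigenvector. Write $\operatorname{sym}A=\frac12(A+A^\top)$.

**Proposition 2.1** (Magnus, 1985). *Let $\lambda$ be a simple eigenvalue of a symmetric $X\in\mathbb R^{m\times m}$, with unit eigenvector $y$. If a loss has gradient $v$ with respect to $y$, then its gradient with respect to $X$ is*
$$g=-\operatorname{sym}(by^\top),\qquad b=(X-\lambda I)^\dagger v .$$

We consider approximations $\widehat g=-\operatorname{sym}(uy^\top)$. Ignoring the constraint means taking $u=X^\dagger v$ (Gould et al., 2023, Sec. 3.3). Since $b\perp y$,
$$D:=2\langle g,\widehat g\rangle=b^\top u,\qquad 
\cos(g,\widehat g)=\frac{b^\top u}{\|b\|\sqrt{\|u\|^2+(y^\top u)^2}}. \tag{1}$$
We say that *descent* occurs when $D>0$.

A *Wigner matrix* $W$ will mean either of the following:

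- a GOE matrix, whose independent entries $W_{ij}$, $i\le j$, are $\mathcal N(0,(1+\delta_{ij})/m)$;
- a symmetric matrix whose entries $\sqrt m\,W_{ij}$, $i\le j$, are independent copies of a fixed bounded variable with mean zero and variance one.

Its limiting eigenvalue density on $[-2,2]$ is $\rho=\sigma/\pi$, where $\sigma(E)=\sqrt{1-E^2/4}$. We take $v\sim\mathcal N(0,I/m)$ independent of $W$.

This models the start of training. A Gaussian last layer followed by symmetrization outputs a multiple of a GOE matrix. The loss $-|y^\top y^\star|$ with an isotropic target gives $v=\pm y^\star$, and rescaling $v$ does not change the sign of $D$.

Limits are taken as $m\to\infty$, and $\Rightarrow$ denotes convergence in distribution. The variables $C$ and $Z$ are independent, with densities
$$\frac1{\pi(1+x^2)}\qquad\text{and}\qquad\frac1{2(1+x^2)^{3/2}} .$$

### 2.1. Special Case: The Leading Eigenvector

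To represent a partly fitted target, we also plant $v$ in the input with strength $\beta$.

**Proposition 2.2.** *Fix $\beta\ge0$. Let $y$ be the leading eigenvector of $X=W+\beta vv^\top$, and let $u=X^\dagger v$. Then*
$$\mathbb P(D>0)\to\begin{cases}\dfrac14-\dfrac1\pi\arctan\beta,&0\le\beta\le1,\\[2mm] \dfrac2\pi\arctan\beta-\dfrac12,&\beta\ge1.\end{cases}$$
*When $\beta=0$, both $D$ and $\mathbb E[D\mid X]$ converge in distribution to $-(1+C)/2$.*

Ascent is therefore more likely than descent for every $\beta$. It is asymptotically certain at $\beta=1$, the threshold above which $y$ correlates with $v$ (Benaych-Georges & Nadakuditi, 2011).

The last assertion shows that guarantees on the average sign cannot extend to this node. After averaging over $v$, the sign is still positive for a quarter of the inputs and negative for the rest. Gould et al. (2023) take $b$, rather than $v$, to be isotropic. Under that convention the limit is $1-2C$, whose sign is also random.

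### 2.2. Special Case: Interior Eigenvectors

For the rest of this section $X=W$, and $(\lambda,y)$ is its $k$-th eigenpair, with $k$ uniform on $\{1,\dots,m\}$ and independent of $(W,v)$.

**Proposition 2.3.** *Let $u=X^\dagger v$. For every nondegenerate interval $J\subseteq[-2,2]$,*
$$\mathbb P(D>0\mid\lambda\in J)\to\frac{\int_Jp\,\rho}{\int_J\rho},$$
*where, with $t=\sqrt{|E|/2}$,*
$$p(E)=\frac12-\frac{(1+t^2)\arctan t-(1-t^2)\operatorname{artanh}t}{2\pi t}
=\frac12-\frac2\pi\sum_{n\ge0}\frac{(|E|/2)^{2n+1}}{(4n+1)(4n+3)} .$$

Thus $p$ decreases from $1/2$ at the center of the spectrum to $1/4$ at its edges. On every band of eigenvalues, the approximation is improved by reversing its sign.

### 2.3. General Case: Shared Matrices

One might hope to do better by damping the inverse, combining several shifted inverses, or adding a polynomial. The next result covers all these repairs.

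**Proposition 2.4.** *Let $u=R(X)v$ for a fixed function*
$$R(x)=r(x)+\sum_{i=1}^n\frac{c_i}{x-\mu_i},$$
*where $r\in C^1(\mathbb R)$, $n\ge0$, the $\mu_i\in(-2,2)$ are distinct, $c_i\ne0$, and $R\not\equiv0$ on $(-2,2)$. For every $\varepsilon>0$ there is a nondegenerate interval $J\subset(-2,2)$ with*
$$\limsup_m\mathbb P(D>0\mid\lambda\in J)\le\tfrac12+\varepsilon .$$

By Proposition 2.3, the choice $R(x)=-1/x$ achieves at least $1/2$ on every band. The negated approximation is therefore minimax optimal in this class, and the optimal value is that of a coin flip.

If the coefficients may depend on $\lambda$, the sign is easy to repair: $u=Xv-\lambda v$ always gives $D\ge0$. The angle cannot be repaired cheaply.

**Proposition 2.5.** *For every $\varepsilon>0$ there is a constant $K$ such that each of the following holds with probability at least $1-\varepsilon$ for all large $m$.*

1. *Let $q\ge1$, and let $R_1,\dots,R_q$ be matrices that depend arbitrarily on $(X,v)$ but not on $k$. Every nonzero $u\in\operatorname{span}\{R_1v,\dots,R_qv,y\}$ satisfies*
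$$|\cos(g,\widehat g)|\le K\sqrt{q/m}.$$
2. *Let $q=o(m)$ be even and positive. If the $R_i$ are the real and imaginary parts of $(X-zI)^{-1}$ at $q/2$ suitable deterministic shifts $z$, then this span contains a $u$ with*
$$\cos(g,\widehat g)\ge K^{-1}\sqrt{q/m}.$$

The coefficients in part 1 may be chosen with knowledge of the true gradient. Even so, a constant cosine on a constant fraction of the eigenvectors requires $\Omega(m)$ matrices, and $m$ matrices already give the exact gradients.

## 3. Examples

We now apply the results to three backward passes. All numbers are evaluations of the limiting formulas, and no simulations were run.

### 3.1. Ignoring the Constraint

Proposition 2.2 gives the following values for the leading eigenvector.

| Planted strength $\beta$ | 0 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Descent probability | 0.250 | 0.102 | 0 | 0.205 | 0.344 |

Proposition 2.3 gives the following values across the spectrum.

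| Eigenvalue | 0 | ±0.5 | ±1 | ±1.5 | ±2 |
|---|---|---|---|---|---|
| Descent probability | 0.500 | 0.447 | 0.391 | 0.331 | 0.250 |

A uniformly chosen eigenvector has descent probability about $0.406$.

### 3.2. Dropping the Inverse

Take $u=-v$, in the spirit of the identity backward pass of Sahoo et al. (2023). Near eigenvalue $E$, Lemma A.3 gives the limit $E/2-\sigma(E)Z$ for $D$. The descent probability is therefore $(2+E)/4$. Certain success at the top of the spectrum comes with certain failure at the bottom.

### 3.3. Truncated Iterative Solvers

Run $q$ steps of an unpreconditioned Krylov method, started at zero, on $(X-\lambda I)b=v-(y^\top v)y$. For every $\lambda$, the output lies in $\operatorname{span}\{v,Xv,\dots,X^{q-1}v,y\}$. By Proposition 2.5, the cosine for a typical eigenvector tends to zero whenever $q=o(m)$.

## 4. Discussion

For random indefinite inputs, ignoring the normalization constraint gives ascent more often than descent, and averaging over the incoming gradient does not settle the sign. No fixed combination of shifted inverses beats a coin flip by a uniform margin. No collection of $o(m)$ shared matrices tracks the gradient of a typical eigenvector.

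The results are asymptotic and concern one backward pass for one eigenvector. The planted model is not claimed to be a training trajectory, and we have not determined the descent probability for a loss summed over all eigenvectors. Proposition 2.5 counts shared matrices rather than arithmetic operations, so it does not limit methods that reuse a full eigen decomposition.

## A. Proofs and Derivations

### A.1. Derivation of the Joint Limit Law

Let $W$ have eigenvalues $\lambda_1\le\dots\le\lambda_m$ and orthonormal eigenvectors $y_j$. The weights $w_j=m(y_j^\top v)^2$ are independent $\chi_1^2$ variables, independent of $W$. Define
$$f(z)=\frac1m\sum_j\frac{w_j}{\lambda_j-z},\qquad f_k(z)=\frac1m\sum_{j\ne k}\frac{w_j}{\lambda_j-z},\qquad s(z)=\int\frac{\rho(x)\,dx}{x-z}.$$
Then $s^2+zs+1=0$ and $s(E+i0)=-E/2+i\sigma(E)$. Partial fractions give
$$v^\top(W-\lambda_kI)^\dagger(W-\mu I)^{-1}v=\frac{f_k(\lambda_k)-f_k(\mu)}{\lambda_k-\mu}. \tag{2}$$
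Convergence of random quantities to constants is in probability. The first lemma collects published results.

**Lemma A.1.**

(a) (Bourgade et al., 2016; Mehta, 2004.) *For fixed $E\in(-2,2)$, the points $m\sigma(E)(\lambda_j-E)$ converge in distribution to the $\mathrm{Sine}_1$ process of intensity $1/\pi$.*

(b) (Götze et al., 2018; Bourgade et al., 2022, for the GOE.) *For $E$ in a compact subset of $(-2,2)$, there is a $K$ such that, for $z=E+i\eta$ with $K/m\le\eta\le1/K$,*
$$\mathbb E\left|\tfrac1m\operatorname{tr}(W-zI)^{-1}-s(z)\right|^2\le K(m\eta)^{-2}.$$

(c) (Erdős et al., 2012.) *For each $\varepsilon>0$, with probability tending to one, every $\lambda_j$ is within $m^{-2/3+\varepsilon}$ of the $j/m$ quantile of $\rho$. Also, $m^{2/3}(\lambda_m-\lambda_{m-1})$ converges in distribution to a positive variable.*

(d) (Tao & Vu, 2017.) *The spectrum is simple with probability tending to one.*

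(e) (Mehta, 2004; Jiang & Matsumoto, 2015.) *Let $\theta_1,\dots,\theta_m\in(-\pi,\pi]$ have density proportional to $\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|$. The points $m\theta_j/2$ converge to the process in (a), and $\mathbb E|\sum_je^{in\theta_j}|^2\le Kn$ for all $n\ge1$, with $K$ absolute.*

The $\mathrm{Sine}_1$ process is simple and stationary. Its correlation functions are Pfaffians of a bounded kernel that tends to zero at large separation (Mehta, 2004). They therefore factorize asymptotically, so the process is mixing, also when given independent marks. By (a) and (d), we may discard the event that the spectrum is not simple or contains one of finitely many fixed shifts.

**Lemma A.2.** *For each $m$, let $\{x_j\}$ be a finite point process and $a_m$ a real number. Suppose that $\{x_j\}$ converges to the process in Lemma A.1(a), and that*
$$\lim_{L\to\infty}\limsup_m\mathbb E\Big|a_m+\sum_j\frac1{x_j-iL}-i\Big|^2=0. \tag{3}$$
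*Attach independent $\chi_1^2$ marks $w_j$. For continuous, compactly supported $\Psi$ and integer $T\ge1$, set*
$$H^\circ(x)=a_m+\sum_{x_j\ne x}\frac{w_j}{x_j-x},\qquad Y_T=\sum_{0\le x_k<T}\Psi(H^\circ(x_k)).$$
*Then $H^\circ(0)\Rightarrow C$, and this also holds when all marks equal one. For $\chi_1^2$ marks,*
$$\lim_{T\to\infty}\lim_m\mathbb E\left|\frac\pi TY_T-\mathbb E\Psi(Z)\right|=0. \tag{4}$$

*Proof.* We show that the limits exist and do not depend on the sequence, adapting the argument of Aizenman & Warzel (2015). We then evaluate them on one convenient sequence.

**Step 1: existence.** Put $H(z)=a_m+\sum_jw_j/(x_j-z)$. Given the points, $H(iL)$ has variance at most
$$2\sum_j\frac1{x_j^2+L^2}=\frac2L\operatorname{Im}\sum_j\frac1{x_j-iL}.$$
By (3), $H(iL)\to i$ as $m\to\infty$ and then $L\to\infty$. Write
$$H^\circ(x)=\operatorname{Re}H(iL)+S_L(x),\qquad S_L(x)=\sum_jw_j\left(\frac{\mathbf 1_{x_j\ne x}}{x_j-x}-\frac{x_j}{x_j^2+L^2}\right).$$

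Fix $L$ and $T$. For $x\in[0,T)$ and large $M$, the terms with $|x_j|>M$ contribute at most a constant times
$$\sum_{|x_j|>M}\frac{w_j}{x_j^2}\le\frac2M\operatorname{Im}H(iM),$$
which is negligible as $M\to\infty$. The remaining terms, evaluated at $0$ and at the points of $[0,T)$, are almost surely continuous at the limiting marked configuration. Hence these values of $S_L$ converge jointly to those of the corresponding series $S_L^*$ for the marked $\mathrm{Sine}_1$ process, which converges absolutely.

The difference $S_L(x)-S_{L'}(x)=\operatorname{Re}(H(iL')-H(iL))$ does not depend on $x$, and it is small for large $L,L'$. So $S_L^*$ is Cauchy in probability, uniformly in $x$. Calling its limit $S^*$, we obtain
$$H^\circ(0)\Rightarrow S^*(0),\qquad Y_T\Rightarrow Y_T^*:=\sum_{0\le x_k<T}\Psi(S^*(x_k)).$$
For $L\ge T$, the number of points in $[0,T)$ is at most $2L\operatorname{Im}\sum_j(x_j-iL)^{-1}$. Its second moment is therefore bounded, and $Y_T$ is uniformly integrable.

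Translating the configuration by $t$ changes the subtracted terms in $S_L^*$ by $O(|t|/L)$ in mean, because $x/(x^2+L^2)$ has total variation $2/L$. Thus $S^*$ commutes with translations. The ergodic theorem gives $Y_T^*/T\to\mathbb EY_1^*$ in $L^1$. It remains to show that $S^*(0)$ is standard Cauchy and that $\pi\mathbb EY_1^*=\mathbb E\Psi(Z)$.

**Step 2: a convenient sequence.** Take the angles of Lemma A.1(e), and put $t_j=\tan(\theta_j/2)$, $x_j=mt_j$ and $a_m=0$. With $\eta=L/m$ and $r=(1-\eta)/(1+\eta)$,
$$\frac1{t_j-i\eta}=\frac i{1+\eta}\Big(1+(1+r)\sum_{n\ge1}r^{n-1}e^{-in\theta_j}\Big).$$
By rotation invariance, the sums $\sum_je^{-in\theta_j}$ are centered and mutually orthogonal. The average of the display over $j$ therefore has mean $i/(1+\eta)$ and variance at most $4Km^{-2}\sum_nnr^{2n-2}=O(L^{-2})$. So (3) holds.

**Step 3: the Cauchy law.** The function
$$\Theta(\zeta)=\frac im\sum_jw_j\frac{e^{i\theta_j}+\zeta}{e^{i\theta_j}-\zeta}$$
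maps the unit disc to the upper half-plane. It satisfies $\Theta(1)=H^\circ(0)$ and $\Theta(0)=i\bar w$, where $\bar w=\frac1m\sum_jw_j$. For $\tau>0$, the function $e^{i\tau\Theta}$ is bounded and analytic. Rotation invariance and the mean value property give
$$\mathbb Ee^{i\tau H^\circ(0)}=\mathbb Ee^{-\tau\bar w}\to e^{-\tau}$$
for either choice of marks.

**Step 4: the curvature law.** Put $n=m-1$. The variables $c_j=\cot((\theta_j-\theta_m)/2)$, $j\le n$, are independent of $\theta_m$. Their density is proportional to
$$\prod_{j<l}|c_j-c_l|\prod_j(1+c_j^2)^{-\alpha},\qquad\alpha=\frac{n+2}2 .$$
They are thus the eigenvalues of an orthogonally invariant symmetric matrix $A$ with density proportional to $\det(I+A^2)^{-\alpha}$. In particular, $\sum_{j\le n}w_jc_j/\sum_{j\le n}w_j$ has the law of $A_{11}$.

We find this law by the integration of Hua (1963). Let $A$ have leading block $B$, last off-diagonal column $h$ and last entry $a$. Then
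$$\det(I+A^2)=\det(I+B^2)\,\big|a-i-h^\top(B-iI)^{-1}h\big|^2 .$$
Integrating the last factor, raised to the power $-\alpha$, over $a$ gives a constant times $(1+h^\top(I+B^2)^{-1}h)^{1-2\alpha}$. Integrating that over $h$ gives a constant times $\det(I+B^2)^{1/2}$. Deleting a row and column therefore lowers $\alpha$ by $1/2$. After $n-1$ deletions the exponent is $3/2$, so $A_{11}$ has the law of $Z$.

Finally,
$$\frac1m\sum_{j\ne k}w_j\cot\frac{\theta_j-\theta_k}2=(1+t_k^2)H^\circ(x_k)+\frac{t_k}m\sum_{j\ne k}w_j .$$
The left side is independent of $\theta_k$ and converges in distribution to $Z$. Points $x_k\in[0,1)$ have $|t_k|\le1/m$, and their expected number tends to $1/\pi$. Hence $\mathbb EY_1\to\mathbb E\Psi(Z)/\pi$. ∎

**Lemma A.3.** *Fix $\mu\in(-2,2)$ and let $k$ be uniform. Then $f(\mu)\Rightarrow-\mu/2+\sigma(\mu)C$, also with unit weights. Moreover,*
$$\big(\lambda_k,\ f_k(\lambda_k),\ f_k(\mu)\big)\Rightarrow\Big(E,\ -\frac E2+\sigma(E)Z,\ -\frac\mu2+\sigma(\mu)C\Big),$$
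*where $E$ has density $\rho$ and $E,Z,C$ are independent.*

*Proof.* For fixed $E$, Lemma A.1(a,b) allows us to apply Lemma A.2 with $x_j=m\sigma(E)(\lambda_j-E)$ and $a_m=E/(2\sigma(E))$. Taking $E=\mu$ gives the first claim.

For $\lambda_k\in(-2,2)$, put $Z_k=(f_k(\lambda_k)+\lambda_k/2)/\sigma(\lambda_k)$. When $x_k\in[0,T)$, the numbers $Z_k$ and $H^\circ(x_k)$ differ by an affine map that tends to the identity. Let $\phi$ be continuous with compact support in $(-2,2)$. An eigenvalue near this support is counted in $Y_T=Y_T(E)$ for $E$ in an interval ending at $\lambda_k$, of length $(1+o(1))T/(m\sigma(\lambda_k))$. Consequently,
$$\int\phi(E)\rho(E)\frac\pi TY_T(E)\,dE=\frac1m\sum_k\phi(\lambda_k)\Psi(Z_k)+o(1).$$
By Lemma A.1(b), $\mathbb E|Y_T(E)|$ is bounded uniformly on the support of $\phi$. Dominated convergence and (4) now give
$$\frac1m\sum_k\phi(\lambda_k)\Psi(Z_k)\to\mathbb E\Psi(Z)\int\phi\rho\qquad\text{in }L^1 .$$
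The limit is deterministic. Multiplying by any bounded continuous function of $f(\mu)$ and taking expectations therefore proves joint convergence with independence. Lastly, $f(\mu)-f_k(\mu)=w_k/(m(\lambda_k-\mu))\to0$. ∎

### A.2. Proof of Proposition 2.2

We first show that
$$f_m(\lambda_m)\to-1. \tag{5}$$
By Lemma A.1(c), with probability tending to one, the gap $\gamma=\lambda_m-\lambda_{m-1}$ is at least $m^{-3/4}$, and $\lambda_m-\lambda_{m-l}\ge c(l/m)^{2/3}$ for all $l\ge m^{1/8}$. On this event, the terms of $-f_m(\lambda_m)$ with $l\le\varepsilon m$ have conditional mean $O(m^{-1/8}+\varepsilon^{1/3})$. By the law of large numbers, the other terms converge to the corresponding part of $\int\rho(x)(2-x)^{-1}dx=1$. Letting $\varepsilon\to0$ proves (5), also for unit weights.

**Case 1 ($\beta=0$).** Equations (2) and (5) and Lemma A.3 give $D\Rightarrow-(1+C)/2$, which is positive with probability $1/4$. Averaging over $v$ replaces the weights by one and gives the same limit.

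For the other convention mentioned in Section 2.1, take $b\sim\mathcal N(0,(I-yy^\top)/m)$ and $v=(X-\lambda I)b$. Then $D=\|b\|^2-\lambda b^\top X^{-1}b\Rightarrow1-2C$, and likewise after averaging over $b$.

Now let $\beta>0$. The Sherman–Morrison formula gives
$$F(z):=v^\top(X-zI)^{-1}v=\frac{f(z)}{1+\beta f(z)} .$$
The leading eigenvalue $\lambda>\lambda_m$ of $X$ solves $f(\lambda)=-1/\beta$. Put $\omega=(y^\top v)^2$ and $F^\circ(z)=F(z)-\omega/(\lambda-z)$. Expanding $F$ at $\lambda$ and using partial fractions as in (2), we get
$$\omega=\frac1{\beta^2f'(\lambda)},\qquad F^\circ(\lambda)=\frac1\beta+\frac{f''(\lambda)}{2\beta^2f'(\lambda)^2},\qquad \lambda D=F^\circ(\lambda)-F(0)+\frac\omega\lambda. \tag{6}$$
If $C_0$ is standard Cauchy, then so is $(C_0-\beta)/(1+\beta C_0)$, by the subtraction formula for the tangent. Hence
$$F(0)\Rightarrow\frac{\beta+C}{1+\beta^2}. \tag{7}$$
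Also, $f\to s$ locally uniformly off $[-2,2]$, by Lemma A.1(c) and the law of large numbers.

**Case 2 ($0<\beta<1$).** Put $\Delta=\lambda-\lambda_m$ and $\kappa=1/\beta-1$. Since $f_m$ is increasing to the right of $\lambda_{m-1}$,
$$\frac{w_m}{m\Delta}=\frac1\beta+f_m(\lambda)\ge\frac1\beta+f_m(\lambda_m)\to\kappa>0 .$$
Thus $m\Delta$ is tight and $\Delta/\gamma\to0$. It follows that $f_m(\lambda)\to-1$ and $w_m/(m\Delta)\to\kappa$.

At $\lambda$ we have $|f_m'|\le|f_m|/\gamma$ and $|f_m''|\le2|f_m|/\gamma^2$. Therefore $\Delta f'(\lambda)\to\kappa$ and $\Delta^2f''(\lambda)\to-2\kappa$. By (6), $\omega\to0$ and $F^\circ(\lambda)\to-1/(1-\beta)$. With (7), this gives
$$\mathbb P(D>0)\to\mathbb P\Big(C<-\frac{1+\beta}{1-\beta}\Big)=\frac14-\frac1\pi\arctan\beta .$$

**Case 3 ($\beta=1$).** The function $1+s$ is positive on $(2,\infty)$, so $\lambda\to2$. For fixed $x>2$, we have $F(x)\to s(x)/(1+s(x))$. This limit is negative, with magnitude of order $(x-2)^{-1/2}$ as $x\downarrow2$.

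The bound $\omega\le(x-\lambda)|F(x)|$ then gives $\omega\to0$. The bound $F^\circ(\lambda)\le F^\circ(x)$ gives $F^\circ(\lambda)\to-\infty$. By (6) and (7), $\mathbb P(D>0)\to0$.

**Case 4 ($\beta>1$).** The function $1+\beta s$ has a simple zero at $\beta+1/\beta>2$, to which $\lambda$ converges. Substituting $s'=s^2/(1-s^2)$ and $s''=2s^3/(1-s^2)^3$ at $s=-1/\beta$ into (6) gives
$$\omega\to1-\beta^{-2},\qquad F^\circ(\lambda)\to-\frac1{\beta(\beta^2-1)} .$$
Together with (7), this yields
$$\mathbb P(D>0)\to\mathbb P\Big(C<-\frac{2\beta}{\beta^2-1}\Big)=\frac2\pi\arctan\beta-\frac12 .\qquad∎$$

### A.3. Proof of Proposition 2.3

By (2) and Lemma A.3,
$$(\lambda,D)\Rightarrow\Big(E,\ -\frac12+\frac{\sigma(E)Z-C}E\Big).$$
The second coordinate has no atoms. By symmetry, $p(E)=\mathbb P(\sigma Z+C>t^2)$, where $\sigma=\sqrt{1-t^4}$.

We have $\mathbb P(Z>x)=\frac12(1-x/\sqrt{1+x^2})$, and the Cauchy density is the Poisson kernel. Therefore
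$$p(E)=\frac12-\frac12h\Big(\frac{t^2+i}\sigma\Big),$$
where $h$ is the bounded harmonic extension of $x/\sqrt{1+x^2}$ to the upper half-plane. We claim that
$$h(\sinh\xi)=\operatorname{Re}\Big[\Big(1+\frac{2i\xi}\pi\Big)\tanh\xi\Big],\qquad0<\operatorname{Im}\xi<\pi .$$
The bracket is invariant under $\xi\mapsto i\pi-\xi$ and has a removable singularity at $i\pi/2$, so it is an analytic function of $\sinh\xi$. Its real part is bounded and equals $\tanh\xi$ for real $\xi$. This proves the claim.

For $0<t<1$, take $\xi=\operatorname{artanh}t+i(\pi/2-\arctan t)$. Then
$$\sinh\xi=\frac{t^2+i}\sigma,\qquad\tanh\xi=\frac{1+t^2+i(1-t^2)}{2t},\qquad1+\frac{2i\xi}\pi=\frac2\pi(\arctan t+i\operatorname{artanh}t).$$
Multiplying the last two expressions gives the closed form. The series follows from the Taylor series of $\arctan$ and $\operatorname{artanh}$, and the endpoint values follow by continuity. ∎

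### A.4. Proof of Proposition 2.4

By partial fractions,
$$D=\frac1m\sum_{j\ne k}w_j\frac{r(\lambda_j)-r(\lambda)}{\lambda_j-\lambda}+r(\lambda)f_k(\lambda)+\sum_{i=1}^nc_i\frac{f_k(\lambda)-f_k(\mu_i)}{\lambda-\mu_i}. \tag{8}$$

**Case 1 ($n=0$).** The divided difference of $r$ is jointly continuous. The law of large numbers and Lemma A.3 therefore give $(\lambda,D)\Rightarrow(E,\ h_r(E)+r(E)\sigma(E)Z)$, where
$$h_r(E)=\int\frac{r(x)-r(E)}{x-E}\rho(x)\,dx-\frac E2r(E)=\mathrm{p.v.}\!\int\frac{r(x)\rho(x)}{x-E}\,dx .$$
For the Chebyshev polynomials, the classical Hilbert transform identity says that $r(x)=U_l(x/2)$ gives $h_r(E)=-T_{l+1}(E/2)$. Hence
$$\int_{-2}^2\frac{h_r(E)}{\sqrt{4-E^2}}\,dE=0$$
for polynomials, and for every $r$ by approximation in $C^1$.

Since $h_r$ is continuous, it is either negative on an interval or identically zero. In the first situation, the limiting descent probability on that interval is below $1/2$, because $Z$ is symmetric. In the second, it equals $1/2$ on any interval where $r$ does not vanish.

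**Case 2 ($n\ge1$).** Condition on $\lambda\in J=(\mu_1,\mu_1+\tau)$ with $\tau$ small. By (8),
$$(\lambda-\mu_1)D=c_1\big(f_k(\lambda)-f_k(\mu_1)\big)+O(\tau)\Big(\|v\|^2+|f_k(\lambda)|+\sum_i|f_k(\mu_i)|\Big).$$
By Lemma A.3, each term in the last bracket has a conditional limit law, and these laws are tight uniformly in $\tau$. As $m\to\infty$ and then $\tau\to0$, the right side therefore converges in distribution to $c_1\sigma(\mu_1)(Z-C)$. This variable is symmetric and has no atoms, so the descent probability tends to $1/2$. ∎

### A.5. Proof of Proposition 2.5

We use the following form of Hilbert's inequality.

**Lemma A.4** (Montgomery & Vaughan, 1974). *If real numbers $x_k$ are pairwise at least $\delta$ apart, then the matrix with zero diagonal and off-diagonal entries $1/(x_k-x_l)$ has operator norm at most $\pi/\delta$.*

Put $b_k=(W-\lambda_kI)^\dagger v$, $a_k=f_k(\lambda_k)$ and $\delta_k=\min_{j\ne k}|\lambda_j-\lambda_k|$. For uniform $k$, the following variables are tight.

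- The weight $w_k$ is tight, and $a_k$ is tight by Lemma A.3.
- The variable $1/(m\delta_k)$ is tight. If $j$ is a nearest neighbor of $k$, then $w_j$ enters $a_k$ with coefficient $\pm1/(m\delta_k)$. Conditioning on everything else gives
$$\mathbb P(|a_k|\le M,\ m\delta_k\le\tau)\le\sup_x\mathbb P(|\chi_1^2-x|\le M\tau),$$
which tends to zero with $\tau$.
- The variable $m/\|b_k\|^2$ is tight. It is at most $(m\delta_k)^2/w_j$, and $m\delta_k$ is tight because $\sum_k\delta_k\le2(\lambda_m-\lambda_1)$.

We can therefore choose $M\ge1$ so that, for large $m$, the set
$$\mathcal G=\big\{k:\ |a_k|\le M,\ w_k\le M,\ \delta_k\ge1/(Mm),\ \|b_k\|^2\ge m/M\big\}$$
contains $k$ with probability at least $1-\varepsilon/2$.

**Part 1.** For $k\ne l$, partial fractions give
$$b_k^\top b_l=\frac1m\sum_{j\ne k,l}\frac{w_j}{(\lambda_j-\lambda_k)(\lambda_j-\lambda_l)}=\frac{a_k-a_l}{\lambda_k-\lambda_l}+\frac{w_k+w_l}{m(\lambda_k-\lambda_l)^2}.$$
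Restrict the indices to $\mathcal G$. The first term is the commutator of $\operatorname{diag}(a_k)$ with the matrix of Lemma A.4, so its norm is at most $2\pi M^2m$. The second is symmetric and nonnegative, with row sums at most $\frac23\pi^2M^3m$. The Gram matrix of the unit vectors $\bar b_k=b_k/\|b_k\|$, $k\in\mathcal G$, thus has norm at most $1+13M^4\le14M^4$.

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{R_1v,\dots,R_qv\}$. It does not depend on $k$ and has trace at most $q$, so
$$\sum_{k\in\mathcal G}\big(\|\Pi\bar b_k\|^2+\|\Pi y_k\|^2\big)\le15M^4q. \tag{9}$$
Write $u=u_0+cy_k$ with $\Pi u_0=u_0$. Then
$$|\bar b_k^\top u|\le\|\Pi\bar b_k\|\,\|u_0\|,\qquad\|u\|^2\ge(1-\|\Pi y_k\|^2)\|u_0\|^2 .$$
By (1), $(1-\|\Pi y_k\|^2)\cos^2(g,\widehat g)\le\|\Pi\bar b_k\|^2$. Since $\cos^2\le1$,
$$\cos^2(g,\widehat g)\le\|\Pi\bar b_k\|^2+\|\Pi y_k\|^2 .$$
Markov's inequality applied to (9) proves part 1 with $K^2=30M^4/\varepsilon$.

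**Part 2.** First, $\|b_k\|^2/m$ is tight. For each $j$, the sum of $(\lambda_j-\lambda_k)^{-2}$ over those $k\ne j$ with $\delta_k\ge1/(Mm)$ is at most $\pi^2M^2m^2/3$. Hence
$$\mathbb E\big[\|b_k\|^2\mathbf 1_{\delta_k\ge1/(Mm)}\big]\le\pi^2M^2m/3,$$
and tightness follows from that of $1/(m\delta_k)$.

Split $[-3,3]$ into $q/2$ cells of length $\eta=12/q$, and place a shift at height $\eta$ above each midpoint. Let $z$ be the shift for the cell containing $\lambda_k$, and put $\tilde u=(I-y_ky_k^\top)(W-zI)^{-1}v$. Since $f_k(\lambda_k)$ is real and $|z-\lambda_k|\le2\eta$, equation (2) gives
$$|b_k^\top\tilde u|\ge\frac{\operatorname{Im}f_k(z)}{2\eta},\qquad\text{while}\qquad\|\tilde u\|^2=\frac{\operatorname{Im}f_k(z)}\eta .$$
One of the four vectors $u=\pm\operatorname{Re}\tilde u,\ \pm\operatorname{Im}\tilde u$ therefore satisfies
$$\cos(g,\widehat g)\ge\sqrt{\frac{\operatorname{Im}f_k(z)}{4\eta\|b_k\|^2}}. \tag{10}$$
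All four lie in the required span.

Fix $\tau>0$. The cell of $\lambda_k$ contains fewer than $2\tau m/q$ eigenvalues with probability at most $\tau+o(1)$. Otherwise, since $m/q\to\infty$, the other weights in that cell sum to at least $\tau m/q$ with probability tending to one. In that event,
$$\operatorname{Im}f_k(z)\ge\frac1{2m\eta}\cdot\frac{\tau m}q=\frac\tau{24}.$$
Take $\tau=\varepsilon/4$. Substituting into (10) and using the tightness of $\|b_k\|^2/m$ proves part 2, after increasing $K$ if necessary. ∎
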